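# Sparse Reconstruction Identifies Randomly Superposed Features up to Linear Mixing and a Low-Rank Defect

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse autoencoder is scored by its reconstruction error and then read as a list of features. We determine how much of that reading follows from the score. Let $K$ features, at most $s$ of them active, be embedded in $\mathbb R^d$ by a Gaussian dictionary. Consider codes with $M$ latents, at most $t$ of them active, where $d\ge C(s+t)\log(K+M)$. With high probability, simultaneously for every activation law and every such code, the features are linear functions of the latents and of $O(M(s+t)\log(K+M)/d)$ exceptional features, up to a constant multiple of the reconstruction error. No independence, sign symmetry or decoder regularity is assumed. For $M\ge2K\ge4d$ and $2s+4\le t\le d$, the number of exceptions is optimal up to the logarithm. Incoherence cannot replace randomness, and we give the weaker guarantee that it does support. Finally, suppose the features have comparable frequencies and regular amplitudes that are independent given the support. Then, whatever the co-activation structure, an accurate code with nearly the true width and sparsity, and without nearly dependent latents, reproduces the firing patterns of almost all features.

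## 1 Introduction

An audit of a sparse autoencoder can measure its width, its sparsity and its reconstruction error. It cannot observe the features that the autoencoder is supposed to have found. Identifiability theorems connect the two by assuming something about the law of the features, and that law is also unobserved.

Anonymous (2027) make this difficulty explicit. Their analysis of coefficient recovery allows any support law. Their identification theorem requires independent features, and dependence enters as a bias. They also show that without restrictions on the law, linear changes of the latent coordinates destroy identifiability (their Proposition F.2). Some of these changes preserve sparsity, as happens when one feature implies another.

This raises a more basic question. Is linear mixing the only way in which an accurate sparse code can differ from the features? When the dictionary is injective, the answer is trivially yes. Under superposition the dictionary has a kernel of dimension at least $K-d$, and reconstruction checks only $d$ linear combinations of the $K$ features. A code could match these and miss everything else.

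We show that, for random dictionaries, sparsity prevents this over a wide range of widths. Our contributions are the following.

1. **A certificate for every sparse activation law** (Theorem 3.1). For a Gaussian or randomly perturbed dictionary, the reconstruction error bounds the error of the best linear probe from latents to features, once about $M(s+t)\log(K+M)/d$ features are supplied. The law and the code may both be chosen after seeing the dictionary.
2. **A matching obstruction** (Proposition 3.4). For every dictionary, an exact code of width $M\ge2K$ and sparsity $t\ge2s+4$ can hide about $\min\{K-d,Mt/d\}$ feature directions. For isotropic features, the certificate therefore ends at width $Kd/t$, up to a logarithm.
3. **The limit of coherence** (Theorem 3.5 and Proposition 3.6). For a dictionary of coherence $\mu$, $s\le\mu^{-1/2}$, and norm-bounded codes of any width, the guarantee loses a term of order $\log t/\log(1/\mu)$. This order is attained.
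4. **Identification of supports** (Theorem 3.10). Under the frequency, amplitude and code conditions of Section 3.4, latents fire when features do, for arbitrary co-activation. Directions are identified too if covariances are bounded and no feature nearly implies another.

**Appendix map.** Appendix A states the external results used. Appendix B proves the certificate, Appendix C the obstructions and the coherence bound, and Appendix D the identification theorem.

## 2 Related Work

**Uniqueness of sparse dictionaries.** Aharon et al. (2006), Hillar and Sommer (2015) and Garfinkle and Hillar (2019) identify dictionaries that satisfy a spark condition. They require codes in general position on each member of a rich family of supports. The last paper proves stability below a noise threshold that depends on the codes. These results are the closest to ours because they need no geometric assumption on the competing dictionary. We assume more about the true dictionary, and in Theorem 3.1 we drop all conditions on the codes except sparsity, together with the noise threshold.

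**Dependent features.** Learning guarantees usually assume random or weakly dependent supports (Arora et al., 2014; Anandkumar et al., 2014). Awasthi and Vijayaraghavan (2018) prove identifiability for arbitrary supports that obey a condition on triples, with independent symmetric coefficients. Mesters and Zwiernik (2022) and Ribot et al. (2025) replace independence by restrictions on moments or cumulants. For sparse autoencoders, Chen et al. (2025) prove recovery under small co-occurrence. Peng et al. (2026) prove recovery under regularity assumptions that include a hierarchical family, and they observe that firing patterns can be unique when directions are not. Theorem 3.10 establishes that phenomenon for arbitrary co-activation, under different hypotheses.

**Techniques.** The proof of Theorem 3.1 extends the net argument for the restricted isometry property (Baraniuk et al., 2008). Its parameter count follows the pattern of generic bounds for matrix rigidity and linear data structures (Valiant, 1977; Dvir et al., 2019). Its determinant identities come from volume sampling (Deshpande et al., 2006; Dereziński et al., 2022). The polynomial in Theorem 3.5 is the classical one from semi-iterative regularization (Brakhage, 1987).

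## 3 Reconstruction and Feature Identifiability

### 3.1 Model and Main Theorem

Let $W=[w_1|\cdots|w_K]\in\mathbb R^{d\times K}$ with $2\le d\le K$, and let $s,t,M\ge1$. A *sparse pair* is a random vector $(\phi,z)\in\mathbb R^K\times\mathbb R^M$ with finite second moments such that $\|\phi\|_0\le s$ and $\|z\|_0\le t$ almost surely. Here $\phi$ holds the features and $z$ the latents. The joint law is arbitrary, so every encoder is covered, including randomized ones. A bias can be included as a constant latent. Expectations are over the pair, with $W$ fixed.

Define the reconstruction error and the probe error with $k$ supplied features:

$$
\mathcal E=\min_D\mathbb E\|W\phi-Dz\|_2^2,\qquad
\mathcal P_k=\min_{|I|\le k}\ \min_{A,A'}\mathbb E\|\phi-Az-A'\phi_I\|_2^2 .
$$

We take $W=W_0+\rho G/\sqrt d$. The matrix $W_0$ is fixed with columns of norm at most one, $0<\rho\le1$, and $G$ has independent standard normal entries. The *Gaussian dictionary* is the case $W_0=0$, $\rho=1$.

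**Theorem 3.1 (Reconstruction certifies features).** *There is a universal constant $C$ with the following property. For $0\le k<K$ put*

$$
\delta_k=C\sqrt{\Big(1+\frac M{k+1}\Big)\frac{(s+t)\log((K+M)/\rho)}{d}} .
$$

*With probability at least $1-2/K$ over $W$, every sparse pair satisfies*

$$
\mathcal P_k\le\frac{\mathcal E}{\rho^2(1-\delta_k)^2}\qquad\text{for all }k\text{ with }\delta_k<1. \tag{1}
$$

The proof looks at linear dependencies among codes. Any $M+r$ samples have an $r$-dimensional space of such dependencies. Applying them to the corresponding feature vectors gives a subspace of $\mathbb R^K$, which $W$ must annihilate if reconstruction is exact. That imposes up to $rd$ conditions on $W$, while the subspace has only $(M+r)(s+t)$ parameters. An exact determinant identity turns this count into an inequality between population errors.

When the variance is spread over many directions, the exceptional features cost little. Write $K_{\rm eff}=\operatorname{tr}\operatorname{Cov}(\phi)/\|\operatorname{Cov}(\phi)\|_{\rm op}$ for nonconstant $\phi$.

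**Corollary 3.2 (Explained variance transfers).** *Let $W$ be Gaussian and let $z$ include a constant latent. On the event of Theorem 3.1, if*

$$
\theta=\Big(1+\frac M{K_{\rm eff}}\Big)\frac{(s+t)\log(K+M)}d
$$

*is below a universal constant, then $\mathcal P_0\le(1+C\theta^{1/4})\,\mathcal E+\sqrt\theta\,\operatorname{tr}\operatorname{Cov}(\phi)$.*

For isotropic features, a linear probe on $W\phi$ itself explains at most a fraction $d/K$ of the feature variance. When $\theta$ is small, a linear probe on any accurate sparse code of $W\phi$ explains nearly all of it.

The quantity $\mathcal E$ can be bounded from noisy activations.

**Proposition 3.3 (Observation noise).** *Let $h=W\phi+\xi$, with $\xi\sim\mathcal N(0,\sigma^2I_d)$ independent of $\phi$. For every fixed decoder $D$ and every $t$-sparse $z$,*

$$
\sqrt{\mathcal E}\le\sqrt{\big(\mathbb E\|h-Dz\|_2^2-d\sigma^2\big)_+}+C\sigma\sqrt{t\log(2M)} .
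$$

### 3.2 The Defect Is Necessary

**Proposition 3.4 (Hidden directions).** *Let $W$ be any $d\times K$ matrix and let $\phi$ be any $s$-sparse vector with $\operatorname{Cov}(\phi)\succeq pI$. Suppose $2s+4\le t\le d$ and $M\ge2K$, and set $r=\min\{K-d,\lfloor Mt/(10d)\rfloor\}$. For every $\eta>0$ there is a randomized code with $\mathcal E=0$ and*

$$
\mathcal P_k\ge(1-\eta)(r-k)p\qquad(0\le k\le r),
$$

*even if probes may use a bias.*

Take $\operatorname{Cov}(\phi)=pI$, $t\ge2s+4$ and $t\log K\ll d\ll K$. At widths $M\ll Kd/(t\log K)$, exact reconstruction of a Gaussian dictionary's output certifies almost all feature variance. At width $10Kd/t$, it certifies only a vanishing fraction.

### 3.3 Worst-Case Dictionaries

The construction in Proposition 3.4 uses large latents. Bounding their size gives a guarantee for every width, with no exceptional features. For a decoder $D$, define

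$$
\mathcal B^2=\kappa\sum_j\|D_j\|_2^2\,\mathbb Ez_j^2,
$$

where $\kappa\ge1$ satisfies $\operatorname{Cov}(z)\preceq\kappa\operatorname{diag}(\mathbb Ez_j^2)$. This quantity is observable.

**Theorem 3.5 (Coherence certificate).** *Let $W$ have unit columns and mutual coherence $\mu$. For every sparse pair, decoder $D$, bias $b$ and integer $\ell\ge0$, some affine probe from $z$ to $\phi$ has root mean squared error at most*

$$
\big(\mathbb E\|W\phi-Dz-b\|_2^2\big)^{1/2}+\frac{\mathcal B}{2\ell+1}+2(18t)^\ell\big(\mu s\,\mathbb E\|\phi\|_2^2\big)^{1/2}. \tag{2}
$$

If $0<\mu<1$ and $s\le\mu^{-1/2}$, take $\ell=\lfloor\log(1/\mu)/(8\log(18t))\rfloor$. The last two terms then sum to at most

$$
\frac{8\mathcal B\log(18t)}{\log(1/\mu)}+2\mu^{1/8}(\mathbb E\|\phi\|_2^2)^{1/2}.
$$

The ratio of logarithms cannot be improved.

**Proposition 3.6 (Incoherence does not replace randomness).** *Let $b\ge2$ be a power of two, $d=b^\ell$ with $\ell\ge2$, and $W=[I\,|\,\mathsf H]$, where $\mathsf H$ is the normalized Walsh–Hadamard matrix. Thus $\mu=d^{-1/2}$. Let $\phi$ be a uniformly random signed coordinate vector. For each $\beta\ge1$ there is an exact randomized code with $M=(\ell+1)d$, $t=b+2$ and $\mathcal B^2=2+4\beta^2$ such that, even with a bias,*

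$$
\mathcal P_k\ge\frac{4\beta^2}{\ell^2+4\beta^2}\cdot\frac{d-k}{2d}.
$$

For $\beta\le\ell$ this gives $\sqrt{\mathcal P_0}\ge c\,\mathcal B\log t/\log(1/\mu)$. For $\ell=2$ it hides $K/2$ directions at width $3K/2$. With the same parameters, a Gaussian dictionary allows only $O(\sqrt K\log K)$.

### 3.4 Identifiability of Supports and Directions

A support-conditioned audit uses the firing patterns of latents in place of the feature supports $S=\operatorname{supp}\phi$. Theorem 3.1 lets us justify that substitution. Fix $L\ge1$ and $0<p\le1$.

**Assumption 3.7 (Comparable frequencies).** Every feature satisfies $p/L\le\Pr(k\in S)\le p$.

**Assumption 3.8 (Regular amplitudes).** Given $S$, the coordinates $(\phi_k)_{k\in S}$ are independent. Each has density at most $L$ and fourth moment at most $L$. Their laws may depend on $S$.

**Assumption 3.9 (Nonredundant latents).** After scaling so that $\mathbb Ez_j^2=p$, we have $\mathbb Ezz^\top\succeq(p/L)I$.

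The amplitudes may be nonnegative. The support law may contain topics, hierarchies, or features that always fire together. The true code satisfies Assumption 3.9 with a constant depending only on the first two assumptions.

**Theorem 3.10 (Firing patterns and directions).** *For all $L\ge1$ and $\eta>0$ there is $\epsilon>0$ with the following property. Let $W$ be Gaussian, $(s+t)\log K\le\epsilon d$ and $M\le(1+\epsilon)K$. With probability at least $1-3/K$, the conclusions below hold for every sparse pair that satisfies Assumptions 3.7–3.9 and*

$$
\mathcal E\le\epsilon Kp,\qquad\mathbb E\|z\|_0\le(1+\epsilon)\,\mathbb E|S| .
$$

*(a) There are a set $\mathcal K$ of at least $(1-\eta)K$ features and an injection $\pi:\mathcal K\to[M]$ with*

$$
\sum_{k\in\mathcal K}\Pr\big(\{\phi_k\ne0\}\,\triangle\,\{z_{\pi(k)}\ne0\}\big)\le\eta Kp .
$$

*(b) Suppose also that $\operatorname{Cov}(\phi)\preceq LpI$, that $\operatorname{Cov}(z)\preceq LpI$, and that $\Pr(l\in S,\,k\notin S)\ge p/L$ for all $k\ne l$. Then the matching can be chosen together with scalars $b_k$, whose magnitudes lie between positive constants depending on $L$, so that*

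$$
\sum_{k\in\mathcal K}\mathbb E(\phi_k-b_kz_{\pi(k)})^2\le\eta Kp,\qquad
\sum_{k\in\mathcal K}\|D_{\pi(k)}-b_kw_k\|_2^2\le\eta K
$$

*for every decoder with $\mathbb E\|W\phi-Dz\|_2^2\le\epsilon Kp$.*

The last hypothesis in (b) cannot be dropped. Suppose the features form pairs in which $l\in S$ implies $k\in S$. The latents $(\phi_k+\phi_l,\phi_l)$ with atoms $(w_k,w_l-w_k)$ then reconstruct exactly and have the true firing patterns.

### 3.5 Scope

Theorem 3.1 shows that a good probe exists. It does not name the exceptional features, and when frequencies are very uneven those features may carry much of the variance. Theorem 3.10 needs nearly the true width, since a wider code can split latents at no cost. We do not know whether its Assumption 3.9 can be removed, or whether the logarithm in Theorem 3.1 is necessary. The results concern autoencoders that meet the stated population conditions, and they make no claim that training finds one.

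## 4 Conclusion

For random dictionaries, sparse reconstruction identifies the features up to linear mixing and a defect of rank about $M(s+t)/d$, up to a logarithm, whatever the sparse activation law. Distributional assumptions are needed only to resolve the mixing. Under those of Section 3.4, firing patterns are determined without any restriction on co-activation. Mutual coherence supports only a much weaker guarantee.

## References

- Aharon, M., Elad, M., and Bruckstein, A. (2006). On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra Appl.* 416.
- Anandkumar, A., Ge, R., and Janzamin, M. (2014). Sample complexity analysis for learning overcomplete latent variable models through tensor methods. arXiv:1408.0553.
- Anonymous (2027). Support-conditioned recovery and identifiability in neural feature superposition. Under review at ICLR.
- Arora, S., Ge, R., and Moitra, A. (2014). New algorithms for learning incoherent and overcomplete dictionaries. *COLT*.
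- Awasthi, P. and Vijayaraghavan, A. (2018). Towards learning sparsely used dictionaries with arbitrary supports. *FOCS*.
- Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28.
- Brakhage, H. (1987). On ill-posed problems and the method of conjugate gradients. In *Inverse and Ill-Posed Problems*.
- Chen, S., Sheen, H., Xiong, X., Wang, T., and Yang, Z. (2025). Taming polysemanticity in LLMs: provable feature recovery via sparse autoencoders. arXiv:2506.14002.
- Dereziński, M., Warmuth, M., and Hsu, D. (2022). Unbiased estimators for random design regression. *JMLR* 23.
- Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory Comput.* 2.
- Dvir, Z., Golovnev, A., and Weinstein, O. (2019). Static data structure lower bounds imply rigidity. *STOC*.
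- Garfinkle, C. and Hillar, C. (2019). On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Trans. Signal Process.* 67.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18.
- Hillar, C. and Sommer, F. (2015). When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Trans. Inform. Theory* 61.
- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32.
- Mesters, G. and Zwiernik, P. (2022). Non-independent components analysis. arXiv:2206.13668.
- Peng, K., Kleinberg, J., and Garg, N. (2026). A testable theory of atomic features. arXiv:2610.05794.
- Ribot, A., Seigal, A., and Zwiernik, P. (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.
- Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *IMRN*.
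- Valiant, L. (1977). Graph-theoretic arguments in low-level complexity. *MFCS*.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133.

## A Notation and External Results

We write $\Pi_V$ for the orthogonal projector onto $V$. For a square matrix $R$, $e_r(R)$ is the sum of its principal $r\times r$ minors, with $e_0=1$. A bar denotes centering: $\bar f=f-\mathbb Ef$.

**(T1) Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). A family of $J$ real polynomials of degree at most $\Delta$ in $v$ variables realizes at most $(8e\Delta J)^v$ sign vectors in $\{-,0,+\}^J$.

**(T2) Gaussian tails.** Let $g$ be standard normal in $\mathbb R^m$ and let $a$ be fixed. Anderson's inequality and Gaussian concentration give $\Pr(\|a+g\|_2\le\sqrt m-1-u)\le e^{-u^2/2}$. A standard normal $m\times n$ matrix has operator norm at most $\sqrt m+\sqrt n+u$, except with probability $e^{-u^2/2}$.

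**(T3) Coupling** (Marton, 1986). If $Q$ is a product law on $n$ coordinates, any law $P$ can be coupled to it with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(P\|Q)/2}$.

**(T4) Densities of sums** (Rudelson and Vershynin, 2015). If independent variables $X_i$ have densities at most $L$ and $\|a\|_2=1$, then $\sum_ia_iX_i$ has density at most $\sqrt2L$.

## B Proofs for the Reconstruction Certificate

### B.1 Subspaces Presented by Sparse Samples

Let $0\le m\le M$ and $1\le r\le K$. For $Z\in\mathbb R^{m\times(m+r)}$ and $\Phi\in\mathbb R^{K\times(m+r)}$, define

$$
q(Z,\Phi)=\sum_{|I|=r}\det\begin{pmatrix}Z\\ \Phi_I\end{pmatrix}^2,\qquad V(Z,\Phi)=\Phi(\ker Z),
$$

where $\Phi_I$ consists of the rows indexed by $I$.

**Lemma B.1.** *If $q(Z,\Phi)=0$, then $q(Z,Q\Phi)=0$ for every $Q\in\mathbb R^{K\times K}$. Otherwise $V=V(Z,\Phi)$ has dimension $r$, and for every symmetric $H$,*

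$$
\frac{d}{dx}\,q\big(Z,(I+xH)\Phi\big)\Big|_{x=0}=2\,q(Z,\Phi)\operatorname{tr}(H\Pi_V). \tag{B.1}
$$

*Proof.* If $Z$ has rank below $m$, all the determinants vanish. Otherwise choose an invertible $T$ with $ZT=(I_m,0)$. The last $r$ columns of $\Phi T$ form a matrix $Y$ with range $V$. By Cauchy–Binet,

$$
q(Z,Q\Phi)=(\det T)^{-2}\det(Y^\top Q^\top QY).
$$

This vanishes for all $Q$ if $Y$ has rank below $r$. Otherwise it equals $q(Z,\Phi)\det(U^\top Q^\top QU)$, where the columns of $U$ are an orthonormal basis of $V$. Differentiating gives (B.1). ∎

Call a subspace *$r$-admissible* if it equals $V(Z,\Phi)$ for some $m\le M$, where $q(Z,\Phi)>0$, the columns of $Z$ are $t$-sparse and the columns of $\Phi$ are $s$-sparse.

**Lemma B.2.** *With probability at least $1-2/K$, every $r$-admissible subspace, for every $1\le r\le K$, satisfies $\|W\Pi_V\|_F\ge\rho(1-\delta_{r-1})\sqrt r$.*

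*Proof.* Put $N=K+M$, $n=M+r$ and $\gamma=1/\lceil5N^2/\rho\rceil$. The map $(Z,\Phi)\mapsto\Pi_V$ can be arbitrarily ill conditioned, so we build a net from sign patterns.

Fix $m$ and the allowed positions of the nonzero entries. There are at most $(M+1)N^{n(s+t)}$ choices, and each leaves at most $n(s+t)$ variables. By (B.1), each entry of $q\Pi_V$ agrees on $\{q>0\}$ with a polynomial of degree at most $2n$ in these variables. Consider the polynomials

$$
q\,(\Pi_V)_{ab}-\tau q,\qquad a,b\in[K],\quad\tau\in\gamma\mathbb Z\cap[-1,1].
$$

There are at most $3K^2/\gamma$ of them. Two points of $\{q>0\}$ with the same sign vector have projectors that agree entrywise to within $\gamma$.

Choose one subspace for each sign vector. By (T1), this gives a deterministic family $\mathcal V$ with

$$
\log|\mathcal V|\le Cn(s+t)\log(N/\rho)
$$

that approximates every admissible projector to within $K\gamma$ in Frobenius norm.

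Let $U$ be an orthonormal basis of a member of $\mathcal V$. Then $GU$ is a standard normal $d\times r$ matrix. Apply (T2) with $u^2=2\log|\mathcal V|+2n\log N$. Except with probability $N^{-n}\le N^{-2}$, all members satisfy

$$
\|WU\|_F\ge\frac\rho{\sqrt d}\big(\sqrt{dr}-1-u\big).
$$

By (T2) again, $\|W\|_{\rm op}\le5\sqrt N$ except with probability $e^{-N}$. Passing from $\mathcal V$ to an arbitrary admissible subspace then costs at most $5\sqrt NK\gamma\le\rho/\sqrt d$. Finally, $(2+u)/\sqrt{dr}\le\delta_{r-1}$ if the constant in Theorem 3.1 is large enough. A union bound over $r$ gives failure probability at most $KN^{-2}+e^{-N}\le2/K$. ∎

### B.2 Proof of Theorem 3.1

Work on the event of Lemma B.2, fix a sparse pair, and put $r=k+1$. Keep a maximal set of $m\le M$ latents that are linearly independent in $L^2$. This changes neither $\mathcal E$ nor $\mathcal P_k$, and it makes $\Sigma=\mathbb Ezz^\top$ positive definite. If $m=0$, read $\det\Sigma=1$.

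Let $R$ be the second-moment matrix of the residual of $\phi$ after linear regression on $z$. Regression commutes with linear maps of the target, so

$$
\mathcal E=\operatorname{tr}(HR),\qquad H=W^\top W .
$$

**A determinant identity.** If $X$ is a square matrix whose $n$ columns are independent copies of $x$, expanding over permutations gives $\mathbb E(\det X)^2=n!\det\mathbb Exx^\top$.

Let the columns of $(Z,\Phi)$ be $n=m+r$ independent copies of $(z,\phi)$. Apply the identity to $x=(z,(Q\phi)_I)$, use the Schur complement formula, and sum over $I$. For every fixed $Q$,

$$
\mathbb E\,q(Z,Q\Phi)=n!\,\det\Sigma\cdot e_r(QRQ^\top). \tag{B.2}
$$

Set $Q=I+xH$. Both sides are polynomials in $x$, and we compare their linear coefficients.

Whenever $q(Z,\Phi)>0$, the subspace $V(Z,\Phi)$ is almost surely $r$-admissible. Also $\operatorname{tr}(H\Pi_V)=\|W\Pi_V\|_F^2$. By Lemmas B.1 and B.2, and by (B.2) at $Q=I$, the linear coefficient on the left is at least

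$$
2\rho^2(1-\delta_k)^2\,r\cdot n!\det\Sigma\cdot e_r(R).
$$

On the right, work in an eigenbasis of $R$, with eigenvalues $\lambda_i$. Let $R_{-i}$ be $R$ with row and column $i$ deleted. The linear coefficient of $e_r(QRQ^\top)$ is

$$
2\sum_i\lambda_iH_{ii}\,e_{r-1}(R_{-i})\le2\,e_{r-1}(R)\operatorname{tr}(HR),
$$

because $H$ and $R$ are positive semidefinite. Hence

$$
\rho^2(1-\delta_k)^2\,r\,e_r(R)\le e_{r-1}(R)\,\mathcal E. \tag{B.3}
$$

**Choosing the supplied features.** Let $R^{(I)}$ be the residual second-moment matrix after regression on $(z,\phi_I)$. The Schur complement formula gives

$$
r\,e_r(R)=\sum_{|I|=k}\sum_{j\notin I}\det R_{I\cup j,\,I\cup j}
=\sum_{|I|=k}\det R_{I,I}\,\operatorname{tr}R^{(I)}\ge e_k(R)\,\mathcal P_k .
$$

If $e_k(R)>0$, combining this with (B.3) proves (1). If $e_k(R)=0$, then $R$ has rank below $k$. Fewer than $k$ residual coordinates then span all the others, so $\mathcal P_k=0$. ∎

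### B.3 Proofs of Corollary 3.2 and Proposition 3.3

With a constant latent, $0\preceq R-R^{(I)}\preceq R\preceq\operatorname{Cov}(\phi)$, and $R-R^{(I)}$ has rank at most $|I|$. Therefore

$$
\mathcal P_0\le\mathcal P_k+k\|\operatorname{Cov}(\phi)\|_{\rm op}.
$$

Take $k=\lfloor\sqrt\theta K_{\rm eff}\rfloor$. Then $\delta_k\le C\theta^{1/4}$, and the corollary follows from (1). ∎

For the proposition, put $u=Dz-W\phi$. Given $\phi$, this vector lies in one of at most $M^t$ fixed subspaces of dimension at most $t+1$. A chi-squared union bound shows that the largest squared projection of $\xi$ onto these subspaces has mean at most $C\sigma^2t\log(2M)$. Now

$$
\mathbb E\|u\|_2^2=\mathbb E\|h-Dz\|_2^2-d\sigma^2+2\,\mathbb E\langle\xi,u\rangle ,
$$

and the last term is at most $C\sigma\sqrt{t\log(2M)}\,(\mathbb E\|u\|_2^2)^{1/2}$. Solve the quadratic inequality and use $\mathcal E\le\mathbb E\|u\|_2^2$. ∎

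## C Proofs for Obstructions and Worst-Case Dictionaries

Both constructions add sparse null vectors of the decoder to the true code. For $a\in\mathbb R^M$, let $a'$ denote its first $K$ coordinates.

**Lemma C.1.** *Let $D=[W\,|\,D']$, let $c_1,\dots,c_J\in\ker D$, and suppose $\operatorname{Cov}(\phi)\succeq pI$. Put $z=(\phi,0)+\beta\varepsilon c_U$, where the sign $\varepsilon$ and the index $U$ are uniform and independent of each other and of $\phi$. Suppose that a subspace $V$ satisfies*

$$
\frac{\beta^2}J\sum_i\langle a,c_i\rangle^2\ge\lambda p\,\|\Pi_Va'\|_2^2\qquad\text{for all }a. \tag{C.1}
$$

*Then $Dz=W\phi$ and $\mathcal P_k\ge\frac\lambda{1+\lambda}\,p\,(\dim V-k)$, even with a bias.*

*Proof.* For all $v$ and $a$,

$$
\operatorname{Var}\big(\langle v,\phi\rangle-\langle a,z\rangle\big)\ge p\|v-a'\|_2^2+\lambda p\|\Pi_Va'\|_2^2\ge\frac{\lambda p}{1+\lambda}\|\Pi_Vv\|_2^2 .
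$$

So the residual matrix of the best affine probe satisfies $R\succeq\frac{\lambda p}{1+\lambda}\Pi_V$. Supplying $k$ features changes $R$ by a matrix of rank at most $k$. The new residual matrix is positive semidefinite and agrees with $R$ on a subspace of $V$ of dimension at least $\dim V-k$. This bounds its trace. ∎

### C.1 Proof of Proposition 3.4

The claim is trivial for $r=0$. Otherwise fix a basis among the columns of $W$ and expand $r$ other columns in it. This gives $r$ independent vectors in $\ker W$, each with at most $d+1$ nonzero entries. Let $V$ be their span.

Split each such vector as $v=v_1+\dots+v_m$, where each part has at most $t-s-2$ nonzero entries. Since $t-s-2\ge t/2$ and $t\le d$, we can take $m\le5d/t$. Add the partial sums $u_i=W(v_1+\dots+v_i)$, for $0<i<m$, as new atoms, and note that $u_0=u_m=0$.

Each relation $u_{i-1}+Wv_i-u_i=0$ is a $(t-s)$-sparse null vector of the enlarged decoder. These null vectors sum to $(v,0)$. Their span, over all $v$, therefore contains $V\times\{0\}$, so (C.1) holds with any prescribed $\lambda$ once $\beta$ is large.

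The code is $t$-sparse, and its width is at most $K+5rd/t\le M$. Pad it with zero latents and apply Lemma C.1. ∎

### C.2 Proof of Theorem 3.5

Discard zero latents and rescale so that $\mathbb Ez_j^2=1$. Then $\mathcal B^2=\kappa\|D\|_F^2$. Define $\mathsf J:\mathbb R^M\to L^2$ by $\mathsf Ja=\langle a,\bar z\rangle$, and put $T=\mathsf J\mathsf J^*$. We have $0\preceq T\preceq\kappa$. Define

$$
Q(x)=\frac{\sin((2\ell+1)\vartheta)}{(2\ell+1)\sin\vartheta},\qquad x=\kappa\sin^2\vartheta .
$$

This is a polynomial of degree $\ell$ with $Q(0)=1$ and $\ell$ positive roots. On $[0,\kappa]$ it satisfies $|Q(x)|\le1$ and $\sqrt x\,|Q(x)|\le\sqrt\kappa/(2\ell+1)$.

Apply $Q(T)$ coordinatewise and set $f=Q(T)\bar\phi$. Since $Q(0)=1$, the vector $f$ is the residual of an affine probe. Write $W\bar\phi=D\bar z+e$. The two bounds on $Q$ give

$$
(\mathbb E\|Wf\|_2^2)^{1/2}\le(\mathbb E\|e\|_2^2)^{1/2}+\frac{\mathcal B}{2\ell+1}, \tag{C.2}
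$$

and $\mathbb E\|e\|_2^2\le\mathbb E\|W\phi-Dz-b\|_2^2$.

Next consider the norm $\mathsf N(g)=(\mathbb E\|g\|_1^2)^{1/2}$ on random vectors. Sparsity gives $\mathbb E(\sum_ja_j|z_j|)^2\le t\|a\|_2^2$. So the operator $g\mapsto\sum_j|z_j|\,\mathbb E[|z_j|g]$ has norm at most $t$ on scalar $L^2$. By the triangle inequality, $T_0g=\sum_jz_j\mathbb E[z_jg]$ then satisfies $\mathsf N(T_0g)\le t\,\mathsf N(g)$.

The operator $T$ is $T_0$ composed with centering on both sides, so $\mathsf N(Tg)\le4t\,\mathsf N(g)$. Because the roots of $Q$ are positive,

$$
\mathsf N(f)\le Q(-4t)\,\mathsf N(\bar\phi)\le2\,Q(-4t)\,(s\,\mathbb E\|\phi\|_2^2)^{1/2}.
$$

Choose $u>0$ with $\sinh^2u=4t/\kappa$. Then

$$
Q(-4t)=\frac{\sinh((2\ell+1)u)}{(2\ell+1)\sinh u}\le e^{2\ell u}\le(2+4\sinh^2u)^\ell\le(18t)^\ell .
$$

Coherence gives $\|f\|_2^2\le\|Wf\|_2^2+\mu\|f\|_1^2$. Together with (C.2), this proves (2). ∎

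### C.3 Proof of Proposition 3.6

Write $\mathsf H=F_1\cdots F_\ell$, where $F_i$ applies the normalized $b\times b$ Hadamard matrix to the $i$th tensor factor. Use the columns of $F_1\cdots F_i$, for $0\le i\le\ell$, as $\ell+1$ layers of unit atoms. Layers $0$ and $\ell$ form $W$.

Each atom in layer $i\ge1$ is a combination of $b$ atoms in layer $i-1$. This gives $J=\ell d$ null vectors $c$, each $(b+1)$-sparse with squared norm two. For $a=(a_0,\dots,a_\ell)$ and $V=\ker W$,

$$
\sum_c\langle a,c\rangle^2=\sum_{i=1}^\ell\|a_i-F_i^\top a_{i-1}\|_2^2\ge\frac1\ell\|a_\ell-\mathsf H^\top a_0\|_2^2=\frac2\ell\|\Pi_V(a_0,a_\ell)\|_2^2 .
$$

Here $p=1/(2d)$, so (C.1) holds with $\lambda=4\beta^2/\ell^2$. Lemma C.1 gives the stated bound.

The quadratic form on the left is at most twice its diagonal part, so we may take $\kappa=2$. Since $\mathbb E\|z\|_2^2=1+2\beta^2$, we get $\mathcal B^2=2+4\beta^2$. ∎

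## D Proof of Theorem 3.10

Work on the event of Theorem 3.1, and require also that $\|Wx\|_2\le2\|x\|_2$ for all $(s+t)$-sparse $x$. For small $\epsilon$, (T2) and a union bound show that this requirement fails with probability at most $1/K$.

It suffices to take any sequence of instances with $\epsilon\to0$ and prove the conclusions with $\eta=o(1)$. Along such a sequence, $K\to\infty$ and $p\le Ls/K\to0$. Constants $c,C$ depend only on $L$.

Put $\phi^\circ=\phi-\mathbb E[\phi\mid S]$. Active coordinates have conditional variances in $[c,C]$. Hence $\mathbb E\phi^\circ\phi^{\circ\top}$ is diagonal with entries in $[cp,Cp]$, and

$$
\mathbb E\phi\phi^\top\succeq cpI,\qquad\mathbb E\|\phi\|_2^2\le CKp. \tag{D.1}
$$

### D.1 The Latents Are Nearly Linear in the Features

Let $\mathcal F$ and $\mathcal Z$ be the spans in $L^2$ of the features and of the latents. Theorem 3.1 gives $\mathcal P_k=o(Kp)$ for some $k=o(K)$. Let $\mathcal Z'$ be $\mathcal Z$ enlarged by the supplied features.

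By (D.1), $\operatorname{tr}(\Pi_{\mathcal F}(1-\Pi_{\mathcal Z'}))=o(K)$. Thus $\operatorname{tr}(\Pi_{\mathcal F}\Pi_{\mathcal Z})\ge K-o(K)$. Since $\dim\mathcal Z=M\le K+o(K)$, we obtain $M=K+o(K)$ and

$$
\operatorname{tr}\big((1-\Pi_{\mathcal F})\Pi_{\mathcal Z}\big)=o(K). \tag{D.2}
$$

Splitting its singular values, write $(1-\Pi_{\mathcal F})\Pi_{\mathcal Z}=T_1+T_2$. Here $T_1$ has rank $o(K)$ and norm at most one, and $\|T_2\|=o(1)$.

Define $\widetilde B\in\mathbb R^{M\times K}$ by $\Pi_{\mathcal F}z_j=\langle\widetilde B_j,\phi\rangle$. By (D.1), its rows have norm at most $C$. We claim that, for each fixed $\alpha\in(0,1)$,

$$
\widetilde B\text{ has at least }(1-\alpha-o(1))K\text{ singular values of size at least }c\sqrt\alpha. \tag{D.3}
$$

Indeed, if $T_1\langle a,z\rangle=0$, then Assumption 3.9 gives $\mathbb E\langle\widetilde B^\top a,\phi\rangle^2\ge p\|a\|_2^2/(2L)$. At most $\alpha K$ eigenvalues of $\mathbb E\phi\phi^\top$ exceed $Cp/\alpha$. Require also that $\widetilde B^\top a$ be orthogonal to their eigenvectors. Then $\|\widetilde B^\top a\|_2\ge c\sqrt\alpha\|a\|_2$ on a subspace of codimension at most $\alpha K+o(K)$, which proves (D.3).

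Choose $\chi\to\infty$ so that $\operatorname{rank}T_1\le K\chi^{-20}$ and the singular values of $\widetilde B$ in $(\chi,\chi^{10}]$ have squares summing to $o(K)$. This is possible because $\|\widetilde B\|_F^2\le CK$, so we can apply the pigeonhole principle to a slowly growing number of disjoint intervals of this form.

Let $B$ be the part of $\widetilde B$ with singular values at most $\chi$. It has bounded rows and still satisfies (D.3). The part above $\chi^{10}$ has rank at most $CK\chi^{-20}$. We obtain

$$
z_j=X_j+m_j(S)+y_j+e_j,\qquad X_j=\langle B_j,\phi^\circ\rangle. \tag{D.4}
$$

Here $m(S)=\widetilde B\,\mathbb E[\phi\mid S]$. The term $y$ collects $T_1z$ and the top part of $\widetilde B$ applied to $\phi^\circ$. The term $e$ collects $T_2z$ and the middle part applied to $\phi^\circ$. All $y_j$ lie in one subspace $\mathcal Y\subset L^2$, and

$$
\dim\mathcal Y\le CK\chi^{-20},\qquad\mathbb Ey_j^2\le Cp,\qquad\mathbb E\|e\|_2^2=o(Kp).
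$$

### D.2 A Latent Rarely Vanishes When Its Features Are Active

Put $v_j=\sum_{k\in S}B_{jk}^2$, so that $v_j\le C$ and $\mathbb Ev_j\le Cp$. We prove

$$
\sum_{j,k}B_{jk}^2\Pr(k\in S,\ z_j=0)=\sum_j\mathbb E[v_j\mathbf 1_{z_j=0}]=o(Kp). \tag{D.5}
$$

Given $S$, the variable $X_j$ is centered, has variance between $cv_j$ and $Cv_j$, and has fourth moment at most $Cv_j^2$. By (T4), its density is at most $C/\sqrt{v_j}$ when $v_j>0$.

Fix $\tau\in(0,1)$ and let $J=\{j:v_j>\tau\}$. This set is a function of $S$, and $\Pr(j\in J)\le Cp/\tau$.

**Indices outside $J$.** Put $f_j=X_j\mathbf 1_{j\notin J}$. Since $\mathbb E[f_j\mid S]=0$, equation (D.4) gives

$$
\sum_j\mathbb Ef_j^2=\sum_j\mathbb E[f_j(z_j-y_j-e_j)].
$$

The terms with $e_j$ sum to $o(Kp)$ by Cauchy–Schwarz. For the terms with $z_j$, use Hölder's inequality, $\mathbb Ef_j^4\le C\tau p$ and $\mathbb E\|z\|_0\le2Kp$:

$$
\sum_j\mathbb E|f_jz_j|\le\sum_j\sqrt p\,(C\tau p)^{1/4}\Pr(z_j\ne0)^{1/4}\le C\tau^{1/4}Kp .
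$$

For the terms with $y_j$, note that every $a\in\mathbb R^M$ satisfies

$$
\mathbb E\Big(\sum_ja_jX_j\Big)^2\le C\chi^2p\|a\|_2^2,\qquad
\mathbb E\Big(\sum_{j\in J}a_jX_j\Big)^2\le C\chi^2\,\mathbb E\sum_{j\in J}a_j^2\le\frac{C\chi^2p}\tau\|a\|_2^2 .
$$

So the Gram matrix of the $f_j$ has norm at most $C\chi^2p/\tau$, and

$$
\sum_j\mathbb E(\Pi_{\mathcal Y}f_j)^2\le\frac{C\chi^2p}{\tau}\dim\mathcal Y=o(Kp).
$$

By Cauchy–Schwarz, the terms with $y_j$ also sum to $o(Kp)$. Therefore

$$
\mathbb E\sum_{j\notin J}v_j\le(C\tau^{1/4}+o(1))Kp. \tag{D.6}
$$

**Indices in $J$.** The low-rank term may depend on the amplitudes. We show that it carries too little information to cancel them.

Fix $\beta\in(0,1)$ and let $\hat y=(y_j+\beta g_j)_{j\in J}$, with fresh standard normal variables $g_j$. Write $y=Q\zeta$, where the coordinates of $\zeta$ are an orthonormal basis of $\mathcal Y$. The rows of $Q$ have squared norm at most $Cp$. Put $\Sigma_S=\mathbb E[\zeta\zeta^\top\mid S]$.

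The Gaussian maximum-entropy bound and the inequality $\frac12\log(1+x^2)\le x$ bound the conditional mutual information:

$$
\begin{aligned}
I(\phi;\hat y\mid S)&\le\tfrac12\mathbb E\log\det\big(I+\beta^{-2}Q_J\Sigma_SQ_J^\top\big)
\le\beta^{-1}\mathbb E\big[\|Q_J\|_F(\operatorname{tr}\Sigma_S)^{1/2}\big]\\
&\le C\beta^{-1}\big(p\,\mathbb E|J|\,\dim\mathcal Y\big)^{1/2}=O(\chi^{-10}Kp).
\end{aligned}
$$

The second step bounds the nuclear norm of $Q_J\Sigma_S^{1/2}$ by a product of Frobenius norms. Implied constants may now depend on $\tau$ and $\beta$.

Apply (T3) conditionally on $(S,\hat y)$. This gives a vector $\phi'$ that, given $S$, has the law of $\phi$ and is independent of $\hat y$. It satisfies

$$
\mathbb E\|\phi-\phi'\|_0\le\big(\mathbb E|S|\cdot I(\phi;\hat y\mid S)\big)^{1/2}=O(\chi^{-5}Kp).
$$

Cauchy–Schwarz and the fourth-moment bound give $\mathbb E\|\phi-\phi'\|_2^2=O(\chi^{-5/2}Kp)$. Set $X'=B(\phi'-\mathbb E[\phi\mid S])$. Since $\|B\|_{\rm op}\le\chi$, we get $\mathbb E\|X-X'\|_2^2=o(Kp)$.

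If $j\in J$ and $z_j=0$, then (D.4) reads

$$
X_j'+m_j(S)+\hat y_j=(X_j'-X_j)+\beta g_j-e_j .
$$

Given $(S,\hat y)$, the left side has magnitude at most $\sqrt\beta$ with probability at most $C\sqrt{\beta/\tau}$. By Markov's inequality, the expected number of $j\in J$ for which the right side has larger magnitude is at most $3\beta\,\mathbb E|J|+o(Kp)$.

We have $\mathbb E|J|\le CKp/\tau$, and $\beta$ is arbitrary. Hence $\sum_j\Pr(j\in J,\ z_j=0)=o(Kp)$. Combine this with $v_j\le C$ and (D.6), and let $\tau\to0$. This proves (D.5).

### D.3 Proof of Part (a)

Fix $\alpha\in(0,1)$. Call a pair $(j,k)$ *good* if $\Pr(k\in S,\ z_j=0)\le\alpha p$. By (D.5), setting all other entries of $B$ to zero changes it by $o(K)$ in squared Frobenius norm. By (D.3) and the Eckart–Young theorem, the resulting matrix has rank at least $(1-\alpha-o(1))K$. A nonzero term of a maximal nonzero minor is a matching of that many good pairs.

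Let $\alpha\to0$ slowly. We obtain $\mathcal K$ and $\pi$ with $|\mathcal K|=K-o(K)$ and

$$
\sum_{k\in\mathcal K}\Pr(k\in S,\ z_{\pi(k)}=0)=o(Kp).
$$

The sparsity budget controls the other half of the symmetric difference:

$$
\sum_{k\in\mathcal K}\Pr(k\notin S,\ z_{\pi(k)}\ne0)\le\mathbb E\|z\|_0-\sum_{k\in\mathcal K}\Pr(k\in S)+o(Kp)=o(Kp).\qquad∎
$$

### D.4 Proof of Part (b)

The means are negligible, since $\|\mathbb Ez\|_2^2\le p\,\mathbb E\|z\|_0=o(Kp)$ and $\|\mathbb E\phi\|_2^2\le CKp^2=o(Kp)$. The centered latents lie in $\mathcal Z$ enlarged by the constants. Hence (D.2) and $\operatorname{Cov}(z)\preceq LpI$ give

$$
\mathbb E\|z-\widetilde B\phi\|_2^2=o(Kp). \tag{D.7}
$$

Let $a_i$ be the $o(K)$ left singular vectors of $\widetilde B$ with singular value above $\chi$. By (D.1),

$$
cp\,\|\widetilde B-B\|_F^2\le\sum_i\mathbb E\langle a_i,z\rangle^2\le Lp\cdot o(K)+\|\mathbb Ez\|_2^2=o(Kp).
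$$

By part (a), all but $o(K)$ matched pairs $j=\pi(k)$ satisfy $\Pr(k\notin S,\ z_j\ne0)\le p/(2L)$. For these pairs, the separation hypothesis gives $\Pr(l\in S,\ z_j=0)\ge p/(2L)$ for every $l\ne k$.

Let $B^*$ keep only the matched entries of $B$. Equation (D.5) and the bound on the rows give $\|B-B^*\|_F^2=o(K)$, and so $\|\widetilde B-B^*\|_F^2=o(K)$. Center (D.7), use $\operatorname{Cov}(\phi)\preceq LpI$, and restore the negligible means. This yields

$$
\mathbb E\|z-B^*\phi\|_2^2=o(Kp).
$$

We have $\mathbb Ez_j^2=p$ and $\mathbb E\phi_k^2\le Cp$. After discarding $o(K)$ more pairs, it follows that $c\le|B^*_{\pi(k),k}|\le C$. Put $b_k=1/B^*_{\pi(k),k}$, and let $A$ have entries $A_{k,\pi(k)}=b_k$ and zeros elsewhere. Then $\mathbb E\|\phi-Az\|_2^2=o(Kp)$, which is the first claim.

The vector $\phi-Az$ is $(s+t)$-sparse, so $\mathbb E\|W(\phi-Az)\|_2^2=o(Kp)$. Every decoder in the statement therefore satisfies $\mathbb E\|(D-WA)z\|_2^2=o(Kp)$. Assumption 3.9 gives $\|D-WA\|_F^2=o(K)$, which is the second claim. ∎
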